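# The Optimal Rate for Testing Categorical Predictors in an Additive Model with Many Confounding Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive model, adjustment for covariates takes power from the test of a predictor that is associated with them. A continuous predictor can lose all of its power while being nearly independent of each covariate. We show that a categorical predictor cannot. Suppose that the predictors jointly take $k$ values, and that no $k-1$ covariates inflate the variance of their estimated effect by more than a constant. If the $Q$ covariates follow a Gaussian copula whose smallest eigenvalue is bounded below, then together they inflate this variance by at most a multiple of $\sqrt{\log Q}$. For covariates driven by strongly log-concave latent factors, the bound is $\log Q/\log\log Q$. Both orders are attained. No overlap condition is needed, and the predictors may even be functions of the covariates. When the sample is large enough to fit the model, the minimax separation rates are therefore $n^{-1/2}(\log Q)^{1/4}$ and $n^{-1/2}(\log Q/\log\log Q)^{1/2}$. The generalized likelihood ratio test attains them with a chi-square critical value. The main tool is an extension of the Friedgut–Kalai–Naor theorem to dependent variables.

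## 1 Introduction

The additive model writes a regression function as a sum of functions of single regressors (Hastie and Tibshirani, 1990). Its components can be estimated at one-dimensional rates (Stone, 1985) and are usually computed by backfitting (Buja et al., 1989). Fan et al. (2001) and Fan and Jiang (2005) developed the generalized likelihood ratio (GLR) test for continuous regressors. Mandal (2019) carried the test over to discrete or categorical predictors, adjusted for a fixed number of covariates, and called it optimal because it detects alternatives at distance $n^{-1/2}$.

Condition (C8) of that paper requires each covariate component to have mean zero at every level of every predictor. This excludes confounding, which is often the reason for adjusting. Under confounding, the information for a predictor comes from the part of it that additive functions of the covariates cannot reproduce (Yu et al., 2011). It is customary to assume that this part is bounded below. For a continuous predictor some such assumption is unavoidable: a sum of many independent normal covariates is nearly independent of each of them, yet it is reproduced exactly. For a binary predictor it suffices that the propensity score given all covariates stays away from zero and one, but this becomes very restrictive as covariates are added (D'Amour et al., 2021).

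We are led to a question that we have not found in the literature. *Does the mere fact that a predictor is categorical limit the power that many covariates can jointly take from its test?*

The closest results belong to the analysis of Boolean functions. Friedgut et al. (2002) proved that a nearly two-valued linear function of independent signs essentially depends on one sign. Jendrej et al. (2015) and Rubinstein and Safra (2015) extended this to arbitrary independent summands, which answers our question for a binary predictor and independent covariates. Dinur et al. (2017) treated a fixed finite set of values for independent Bernoulli variables. For Gaussian copulas, Guo and Zhang (2019) bounded the concurvity among the covariates themselves, but their bound does not cover a further variable that depends on the covariates arbitrarily. Finally, Kindler et al. (2018), sharpening Bourgain (2002), showed that a balanced Boolean function of normal variables has squared distance at least of order $d^{-1/2}$ from the polynomials of degree $d$.

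Here we answer the question for dependent covariates and any number of levels. The bound for independent covariates does not carry over, because many covariates can pool their information on a latent factor and imitate a threshold of it. We prove that they can do so only with logarithmic accuracy, and we find the exact order. This gives the minimax rate for testing, and shows that the GLR test attains it.

Sections 2 and 3 describe the models for the response and the covariates. Section 4 states the results. Section 5 gives examples that show the role of the assumptions, and Section 6 concludes. The conditions are listed in Appendix A, the known facts that we use in Appendix B, and the proofs in Appendix C.

## 2 The Nonparametric Additive Model

Let $X=(X_1,\dots,X_P)$ be discrete or categorical predictors that jointly take $k\ge2$ values. Let $Z=(Z_1,\dots,Z_Q)$ be covariates of any type. We observe $n$ independent copies of $(Y,X,Z)$, where
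$$
Y=\alpha+\sum_{p=1}^P m_p(X_p)+\sum_{q=1}^Q m_{P+q}(Z_q)+\epsilon \tag{2.1}
$$
and every component has mean zero and finite variance. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Let $\mathcal M$ be the space of centered additive functions of $X$, and put $m=\sum_{p\le P}m_p(X_p)$. For a proper subspace $\mathcal M_0$ of $\mathcal M$, we test
$$
H_0:\ m\in\mathcal M_0 .
$$
The choice $\mathcal M_0=\{0\}$ gives the model utility test of Mandal (2019), and polynomial subspaces give the goodness-of-fit test. Put
$$
\nu=\dim\mathcal M-\dim\mathcal M_0,\qquad \Delta=\min_{U\in\mathcal M_0}\|m-U\|_2 .
$$

For $J\subset\{1,\dots,Q\}$, let $\mathcal F_J$ consist of the variables $a+\sum_{q\in J}g_q(Z_q)$ with square integrable components. The *variance inflation factor* of the covariates in $J$ is
$$
V(J)=\sup_{0\ne U\in\mathcal M}\ \frac{\operatorname{Var}U}{\inf_{F\in\mathcal F_J}E(U-F)^2}\ \in[1,\infty].
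$$
We compare the factor for all covariates with the factor for the worst $k-1$ of them:
$$
V=V(\{1,\dots,Q\}),\qquad V_*=\max_{|J|\le k-1}V(J).
$$
Clearly $V\ge V_*$. For a single predictor $X\in\{0,1\}$, only the one-dimensional propensity scores $\pi_q=\Pr(X=1\mid Z_q)$ enter $V_*$:
$$
V_*=\max_q\frac{\operatorname{Var}X}{E\{\pi_q(1-\pi_q)\}}. \tag{2.2}
$$

## 3 The Latent Factor Model for the Covariates

We assume that
$$
Z_q=z_q(G_q),\qquad G_q=W_q+\xi_q,\qquad W_q=\beta_q^TH,\qquad q=1,\dots,Q. \tag{3.1}
$$
The maps $z_q$ are arbitrary measurable functions, so a covariate may be continuous, ordinal or nominal. The $\xi_q$ are independent standard normal variables, independent of $H$.

The factor $H$ is a centered random vector of any finite dimension. It is *strongly log-concave*: its density is proportional to $\exp\{-|h|^2/2-\Psi(h)\}$ for a convex function $\Psi$, which may take the value $+\infty$. We call $\Psi=0$ the *normal case*.

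Let $B$ be the matrix with rows $\beta_q^T$. Choose $b\ge1$ and $\Lambda\ge16$ such that
$$
\max_q|\beta_q|^2\le b,\qquad \lambda_{\max}(BB^T)\le\Lambda. \tag{3.2}
$$
The number $b$ is held fixed, so each covariate keeps some variation of its own. The number $\Lambda$ measures the total strength of the factors and may grow. One can always take $\Lambda=\max(16,bQ)$. Define
$$
\ell(\Lambda)=\begin{cases}\sqrt{\log\Lambda}&\text{in the normal case},\\[2pt] \log\Lambda/\log\log\Lambda&\text{in the general case}.\end{cases}
$$

The normal case contains every Gaussian copula, discretized or not, whose correlation matrix $R$ has smallest eigenvalue at least $\kappa>0$. To see this, take $BB^T=R/\kappa-I$, $b=1/\kappa$ and $\Lambda=\max\{16,\lambda_{\max}(R)/\kappa\}$. Discretized normal vectors are also the source of the dependent discrete variables in the simulations of Mandal (2019).

No model is imposed on the conditional distribution of $X$ given $H$ and the $\xi_q$.

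## 4 The Generalized Likelihood Ratio Test

We use bin smoothers for the predictors. For $Z_q$ we use least squares on a finite-dimensional space $\mathcal S_q$ of bounded functions that contains the constants, such as step functions or splines. Put
$$
\mathcal S=\sum_q\mathcal S_q,\qquad D=\sum_q\ \sup_{0\neq g\in\mathcal S_q}\frac{\|g\|_\infty^2}{\|g\|_2^2}.
$$
For a bin smoother, the $q$-th term of $D$ is the reciprocal of the smallest bin probability. With equiprobable bins, $D$ is the total number of bins.

Let $RSS_0$ and $RSS_1$ be the residual sums of squares of the converged backfitting fits under $H_0$ and under (2.1). The GLR statistic is
$$
\lambda_n=\frac{n(RSS_0-RSS_1)}{RSS_1}.
$$

### 4.1 Variance Inflation

The main result bounds the joint effect of all covariates.

**Theorem 1.** *Under conditions (C1) and (C2) of Appendix A,*
$$
V\le(2V_*)^C\,\ell(\Lambda),
$$
*where $C$ depends only on $b$ and on the lower bound $c$ for the probabilities of the values of $X$.*

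In view of (2.2), the binary case reads as follows.

**Corollary 1.** *Let $X$ be binary, and let $Q\ge2$ covariates follow a Gaussian copula with smallest eigenvalue at least $\kappa>0$. If $E\{\pi_q(1-\pi_q)\}\ge\eta>0$ for every $q$, then $V\le C(\kappa,\eta)\sqrt{\log Q}$.*

Theorem 1 rests on a statement about the covariates alone. An additive function that nearly takes only $k$ values must nearly depend on only $k-1$ covariates.

**Theorem 2.** *Assume (C2). Let $F=a+\sum_qg_q(G_q)$ have square integrable components, and let $0<\eta\le1/2$. Suppose that*
$$
\operatorname{Var}\Big(\sum_{q\notin J}g_q(G_q)\Big)\ge\eta\quad\text{whenever }|J|\le k-1 .
$$
*Then, for every nonempty $A\subset\mathbb R$ with at most $k$ points and diameter at most one,*
$$
E\operatorname{dist}(F,A)^2\ge\frac{\eta^{C}}{\ell(\Lambda)},\qquad C=C(k,b).
$$

The constant does not depend on the spacing of the points of $A$. This matters because $V$ involves every scoring of the categories.

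Neither order of $\ell(\Lambda)$ can be reduced, even when every variable is binary.

**Theorem 3.** *Let $16\le\Lambda\le Q$. In the normal case, and also in the general case, there is a design satisfying (C2) with $b=1$, one balanced binary predictor and $Q$ binary covariates, such that*
$$
V_*\le2,\qquad V\ge\ell(\Lambda)/C,\qquad D\le3Q .
$$
*Here $C$ is an absolute constant and $D$ refers to bin smoothers.*

### 4.2 Asymptotic Distribution

From here on, the design, the smoothers and the components may change with $n$. Define
$$
\vartheta_n=\frac n{\sigma^2}\min_{U\in\mathcal M_0,\ F\in\mathcal S}E(m-U-F)^2 .
$$

**Theorem 4.** *Assume (C1)–(C6). If $\vartheta_n\to\vartheta<\infty$, then $\lambda_n$ converges in distribution to the chi-square law with $\nu$ degrees of freedom and noncentrality $\vartheta$. In particular, its limit under $H_0$ is $\chi^2_\nu$. If $\vartheta_n\to\infty$, then $\lambda_n\to\infty$ in probability.*

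The proof follows the usual route for series estimators (Donald and Newey, 1994), with Theorem 1 supplying the information bound that is normally assumed.

The null limit is a single chi-square even for dependent predictors, whereas Theorem 1 of Mandal (2019) gives a weighted sum. The weights there arise in Lemma 4 of that paper, where the backfitting hat matrix is replaced by the sum of the marginal smoothers. That replacement relies on pairwise independence, and we do not make it.

### 4.3 Power Function

Put
$$
\rho_n=\sqrt{\ell(\Lambda)/n}.
$$

**Theorem 5.**

*(a) Under (C1)–(C6), the GLR test with a $\chi^2_\nu$ critical value has the nominal asymptotic level. Its power tends to one whenever $\Delta/\rho_n\to\infty$.*

*(b) Let $16\le\Lambda\le Q$ and $Q\log Q=o(n)$. Take a design from Theorem 3, standard normal errors and $\mathcal M_0=\{0\}$. Then (C1)–(C6) hold. For every $\Delta>0$ there is an alternative at distance $\Delta$ at which the power of any test exceeds its size by at most $C\Delta/\rho_n$, even if the design is known.*

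Part (a) holds along every sequence of models, and hence uniformly. Thus $\rho_n$ is the minimax separation rate over these designs. The test attains it without knowledge of $\Lambda$ or of the factor distribution.

If $\Lambda$ is bounded, the rate $n^{-1/2}$ survives confounding by a growing number of covariates. If $\Lambda$ may be of order $Q$, the rate is
$$
\frac{(\log Q)^{1/4}}{\sqrt n}\ \text{ in the normal case},\qquad \sqrt{\frac{\log Q}{n\log\log Q}}\ \text{ in the general case}.
$$

## 5 Examples

**Example 1 (discreteness is needed).** Let the $Z_q$ be independent standard normal variables and $X=\sum_qZ_q$. The covariates in $J$ inflate the variance for the linear effect of $X$ by $Q/(Q-|J|)$. This tends to one for fixed $|J|$, but is infinite when $J$ contains all covariates.

**Example 2 (the number $k-1$ is sharp).** Let $X$ be the sum of $Q=k-1$ independent fair bits $Z_q$. Then $V=\infty$. No nonconstant function of $X$ is determined by fewer than $k-1$ of the bits, so $V(J)<\infty$ for $|J|\le k-2$.

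**Example 3 (the exponent of $V_*$ cannot be one).** For a binary predictor and independent covariates, the results of Jendrej et al. (2015) and Rubinstein and Safra (2015) give $V\le C(c)V_*$. This fails already for two dependent covariates. Let $G_q=H+\xi_q$ with $H$ standard normal, and put
$$
Z_1=1\{G_1>0\},\qquad Z_2=1\{G_2<-t\},\qquad X=\max(Z_1,Z_2).
$$
As $t\to\infty$, we have $V_*\sim1/\{4\Pr(Z_2=1)\}=e^{(1+o(1))t^2/4}$. On the other hand,
$$
E(X-Z_1-Z_2)^2\le\Pr(G_1/2-G_2>t)\le e^{-t^2/3}.
$$
Hence $V\ge V_*^{4/3-o(1)}$.

**Example 4 (some model for the covariates is needed).** Let $Z_1,Z_2,Z_3$ be independent random signs and $Z_4=Z_1Z_2Z_3$. These covariates are pairwise independent. The majority of the first three is $X=(Z_1+Z_2+Z_3-Z_4)/2$, so $V_*=4/3$ and $V=\infty$. The factor distribution also cannot be arbitrary. If $H=X$ is a random sign and $Z_q=H+\xi_q$, then $V_*$ is a finite constant, while averaging the covariates gives $V\ge Q$.

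## 6 Discussion

Under model (3.1), a categorical predictor can be severely masked only if $k-1$ covariates already mask it. All other covariates together cost a logarithmic factor, whose order we have determined. For a binary treatment, additivity therefore allows overlap to be examined one covariate at a time.

The exponent $C$ produced by our proof is large, so Theorem 1 describes an order of growth and is not a numerical diagnostic. We have not determined the best exponent. Theorems 1–3 do not depend on how the model is fitted, but Theorems 4 and 5(a) are proved only for projection smoothers. Kernel backfitting would need a separate analysis of its bias.

## Appendix A: Regularity Conditions

- **(C1)** Each of the $k$ values of $X$ has probability at least $c>0$.
- **(C2)** The covariates satisfy (3.1) and (3.2).
- **(C3)** $V_*$ is bounded, and $c$, $b$, $\dim\mathcal M$ and $\dim\mathcal M_0$ do not depend on $n$.
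- **(C4)** $D\log(2D)=o(n)$.
- **(C5)** $n\inf_{F\in\mathcal S}E\{\sum_qm_{P+q}(Z_q)-F\}^2\to0$.
- **(C6)** The error is independent of $(X,Z)$. Its distribution is fixed, with mean zero and variance $\sigma^2\in(0,\infty)$.

Condition (C5) is automatic for categorical covariates with bin smoothers. For continuous covariates whose components are uniformly Lipschitz on the quantile scale, equiprobable bins can meet both (C4) and (C5) whenever $Q^2\log n=o(\sqrt n)$.

## Appendix B: Backfitting and Log-Concave Distributions

When every smoother is an orthogonal projection, the backfitting fitted values converge to the least squares fit on the sum of the ranges (Buja et al., 1989). Hence $RSS_0$ and $RSS_1$ are the least squares residual sums for $\mathcal M_0+\mathcal S$ and $\mathcal M+\mathcal S$.

Let $\mu$ be the law of $H$. We use three known facts.

**(B1)** Marginals of $\mu$ are strongly log-concave (Prékopa, 1973). Hence $W_q$ has the law of $\omega_q(\zeta)$, where $\zeta$ is standard normal and $\omega_q$ is nondecreasing and $\sqrt b$-Lipschitz (Caffarelli, 2000). The Gaussian Poincaré inequality gives $\operatorname{Var}u(W_q)\le bE\,u'(W_q)^2$. For 1-Lipschitz $u$, Gaussian concentration gives
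$$
\Pr\{|u(W_q)-Eu(W_q)|>t\}\le2e^{-t^2/(2b)},\qquad\text{so}\qquad\|u(W_q)-Eu(W_q)\|_4\le2\sqrt b .
$$

For the other two facts, let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on two sets of measure at least $\delta$. Let $(H_0,H_1)$ be their optimal coupling for quadratic cost, and put $H_t=(1-t)H_0+tH_1$.

**(B2)** The squared Wasserstein distance from $\mu$ is at most twice the relative entropy (Talagrand, 1996; Otto and Villani, 2000). By the triangle inequality, $E|H_1-H_0|^2\le8\log(1/\delta)$.

**(B3)** For each $t\in[0,1]$, the law of $H_t$ is at most $\mu/\delta$.

Fact (B3) follows from the Jacobian equation of McCann (1997). Write $H_t=\chi_t(H_0)$, let $p$ be the density of $\mu$, and let $u_t$ be the density of $H_t$ with respect to $\mu$. Then, for $\mu_0$-almost every $x$,
$$
u_t(\chi_t(x))\,p(\chi_t(x))\det\nabla\chi_t(x)=u_0(x)p(x).
$$
The matrix $\nabla\chi_t(x)$ is positive semidefinite and affine in $t$, so $p(\chi_t(x))\det\nabla\chi_t(x)$ is log-concave in $t$. Therefore $u_t(\chi_t(x))\le u_0(x)^{1-t}u_1(\chi_1(x))^t\le1/\delta$.

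## Appendix C: Proofs

Throughout, $\xi$ is standard normal with density $\varphi$, and $\mathrm{He}_r$ is the Hermite polynomial with $E\,\mathrm{He}_r(\xi)^2=r!$. We write $g_q$ for a square integrable variable $g_q(G_q)$, and put $\bar g_q(w)=Eg_q(w+\xi)$ and $\ell=\ell(\Lambda)$. Given $H$, the $g_q$ are independent with means $\bar g_q(W_q)$. The constant $C$ may change from line to line.

**Lemma 1.** *The function $\bar g_q$ is smooth, and for $r\ge1$,*
$$
\bar g_q^{(r)}(W_q)=E\{g_q\mathrm{He}_r(\xi_q)\mid H\},\qquad \bar g_q^{(r)}(W_q)^2\le r!\operatorname{Var}(g_q\mid H).
$$
*Moreover,*
$$
\operatorname{Var}\bar g_q(W_q)\le bE\operatorname{Var}(g_q\mid H),\qquad \sum_q\operatorname{Var}g_q\le(1+b)\operatorname{Var}\sum_qg_q .
$$

*Proof.* We have $Eg_q(w+\xi)^2<\infty$ for some $w$. By the Cauchy–Schwarz inequality, $\bar g_q$ is then finite everywhere and may be differentiated under the normal integral. This gives the identity. Since $\mathrm{He}_r(\xi_q)$ has mean zero, Cauchy–Schwarz gives the first inequality. The second follows from (B1) and the case $r=1$. It implies $\operatorname{Var}g_q\le(1+b)E\operatorname{Var}(g_q\mid H)$. Sum over $q$ and use conditional independence. ∎

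Call a random variable $\zeta$ *$\delta$-spread* if, for some $y$,
$$
\Pr(\zeta\le y)\ge\delta\quad\text{and}\quad\Pr(\zeta\ge y+\delta)\ge\delta .
$$

**Lemma 2.** *Let $0<v\le1\le M$ and $\zeta=u+e$. If $\operatorname{Var}\zeta\ge v$, $\|u\|_4\le M$ and $\|e\|_2\le\sqrt v/2$, then $\zeta$ is $\delta$-spread with $\delta=v^2/(20M)^4$.*

*Proof.* A median $y$ of $\zeta$ satisfies $|y|\le\sqrt2\|\zeta\|_2\le3M$. If $\zeta$ is not $\delta$-spread, then $\Pr(|\zeta-y|\ge\delta)<2\delta$. Hölder's inequality on this event gives the contradiction
$$
\sqrt v\le\|\zeta-y\|_2\le\delta+4M(2\delta)^{1/4}+\sqrt v/2<\sqrt v. \qquad∎
$$

The next lemma concerns independent sums. It combines a chain argument in the manner of Erdős (1945) with a grouping of summands, as in Rubinstein and Safra (2015).

**Lemma 3.** *Let $S=\sum_q\zeta_q$ be a finite sum of independent square integrable variables, and let $A$ be as in Theorem 2.*

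*(a) If $k$ of the summands are $\delta$-spread, then $E\operatorname{dist}(S,A)^2\ge\delta^{k+2}/(4k+4)$.*

*(b) There is $C=C(k)\ge1$ with the following property. Let $0<v\le1/2$ and $s=v^C$. If $E\operatorname{dist}(S,A)^2\le s$ and $\Pr(|\zeta_q|>s)\le s$ for every $q$, then $\operatorname{Var}S\le v$.*

*Proof.* (a) Let $\zeta_1,\dots,\zeta_k$ be the spread summands. Draw $\zeta_i^-$ and $\zeta_i^+$ from the law of $\zeta_i$ conditioned on its lower and upper event, independently of everything else. For $j=0,\dots,k$, put
$$
S_j=\sum_{i\le j}\zeta_i^++\sum_{j<i\le k}\zeta_i^-+\sum_{i>k}\zeta_i .
$$
These $k+1$ numbers are at least $\delta$ apart, so one of them has distance at least $\delta/2$ from $A$. The law of each $S_j$ is at most $\delta^{-k}$ times the law of $S$. Hence $\delta^2/4\le(k+1)\delta^{-k}E\operatorname{dist}(S,A)^2$.

(b) Put $\delta=\{v/(2k)\}^2/20^4$. Choose $C$ so that $s$ is smaller than each of $v/(8k)$, $\delta/2$ and $\delta^{k+2}/(4k+4)$. Write $S=U+e$, where $U$ is a nearest point of $A$.

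For a block $I$ of indices, the centered sum over $I$ equals $S-E(S\mid\zeta_q,\,q\notin I)$. It is therefore a variable bounded by one plus a variable of $L^2$ norm at most $\sqrt s$. By Lemma 2, every block sum with variance at least $v/(2k)$ is $\delta$-spread.

No single summand is $\delta$-spread, because $\Pr(|\zeta_q|>s)\le s$ and $2s<\delta$. So each summand has variance below $v/(2k)$. If $\operatorname{Var}S>v$, we can successively form $k$ disjoint blocks with variances in $[v/(2k),v/k)$. Part (a), applied to these blocks, contradicts $E\operatorname{dist}(S,A)^2\le s$. ∎

In the next two lemmas, $T$ is a sum of some of the $g_q$. Summing over the same indices, put
$$
f(h)=E(T\mid H=h)=\sum_q\bar g_q(\beta_q^Th),\qquad |\nabla^rf(h)|=\sup_{|u|=1}|\partial_u^rf(h)| .
$$
Lemma 4 says that along bounded segments $f$ behaves like a polynomial whose degree is of order $\ell$.

**Lemma 4.** *There is $C_0=C_0(b)$ such that, for $L\ge1$ and every integer $r\ge C_0L^2\ell$,*
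$$
\frac{L^r}{r!}\,\big\|\,|\nabla^rf(H)|\,\big\|_2\le e^{-r}\sqrt{2\operatorname{Var}T}.
$$

*Proof.* We may assume $\operatorname{Var}T=1$.

*General case.* For $|u|=1$ we have $\partial_u^rf(H)=\sum_q\bar g_q^{(r)}(W_q)(\beta_q^Tu)^r$, and $\sum_q(\beta_q^Tu)^{2r}\le b^{r-1}\Lambda$ by (3.2). Cauchy–Schwarz and Lemma 1 give
$$
E|\nabla^rf(H)|^2\le\Lambda b^rr! .
$$
Since $r!\ge(r/e)^r$, the left side of the claim is at most $\sqrt\Lambda\,(ebL^2/r)^{r/2}$. For $r\ge e^3bL^2\ell$, this is at most $e^{-r}\sqrt{\Lambda/\ell^{r}}$. Finally, $\ell\ge\sqrt{\log\Lambda}$ gives $\ell^r\ge\ell^{2\ell}\ge\Lambda$.

*Normal case.* We use Hermite expansions and entrywise matrix powers, as in Guo and Zhang (2019). Put $\sigma_q^2=1+|\beta_q|^2$ and expand
$$
g_q=\sum_ja_{qj}\mathrm{He}_j(G_q/\sigma_q)/\sqrt{j!}.
$$
Let $f_j$ be the component of $f$ of Hermite degree $j\ge1$. Mehler's formula gives
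$$
\|f_j\|_2^2=\sum_{q,q'}a_{qj}a_{q'j}\Gamma_{qq'}^{\,j},\qquad\Gamma_{qq'}=\frac{\beta_q^T\beta_{q'}}{\sigma_q\sigma_{q'}}.
$$
The matrix $\Gamma$ is positive semidefinite and has norm at most $\Lambda$. Its diagonal entries are at most $\varrho=b/(1+b)$, and $\varrho\ge1/2$. By Schur's inequality, entrywise multiplication by $\Gamma$ multiplies the operator norm by at most $\varrho$. Hence $\|f_j\|_2^2\le\Lambda\varrho^{j-1}\sum_qa_{qj}^2$. Together with Lemma 1, this gives
$$
\sum_{j\ge1}\|f_j\|_2^2\le1,\qquad\sum_{j\ge1}\varrho^{-j}\|f_j\|_2^2\le\Lambda':=2(1+b)\Lambda .
$$
Put $d=(1+b)(r+\log\Lambda')$. The function $j^re^{-j/(1+b)}$ decreases for $j\ge d$, and $\varrho\le e^{-1/(1+b)}$. Thus $j^r\varrho^j\le d^r/\Lambda'$ for $j\ge d$. Bounding $|\nabla^rf|$ by the Hilbert–Schmidt norm and splitting the sum at $d$, we get
$$
E|\nabla^rf(H)|^2\le\sum_{j\ge r}j(j-1)\cdots(j-r+1)\|f_j\|_2^2\le2d^r .
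$$
The left side of the claim is therefore at most $\sqrt2\,(eL\sqrt d/r)^r$. Since $d\le C(b)(r+\ell^2)$, a large enough $C_0$ ensures $r\ge e^2L\sqrt d$. ∎

The following lemma plays the part of the tail bound of Kindler et al. (2018). We need a statement that bounds a probability, allows $k$ values, and holds inside a convex set.

**Lemma 5.** *Let $\operatorname{Var}T\le M_0$, let $K$ be closed and convex, and let $0<\delta\le1/2$. Suppose that, for some $y$,*
$$
\mu(K\cap\{f\le y\})\ge\delta,\qquad\mu(K\cap\{f\ge y+\delta\})\ge\delta .
$$
*Then, for every $A$ with at most $k$ points, the set $K_A=K\cap\{\operatorname{dist}(f,A)\ge\delta/(16k)\}$ satisfies*
$$
\mu(K_A)\ge\delta^C/\ell,\qquad C=C(k,b,M_0).
$$

*Proof.* Condition $\mu$ on the two given sets, and let $H_t$ be as in Appendix B. By convexity, $H_t\in K$. Put $L^2=32\log(1/\delta)$. By (B2), the event $\Omega=\{|H_1-H_0|\le L\}$ has probability at least $3/4$. Take $r=\lceil C_1L^2\ell\rceil$, where $C_1=C_1(k,b,M_0)\ge C_0$ is so large that
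$$
e^{-r}\sqrt{2M_0}\le\delta^2/(64k).
$$

Let $p$ be the Taylor polynomial of degree $r-1$ of $t\mapsto f(H_t)$ at zero. On $\Omega$,
$$
\sup_{0\le t\le1}|f(H_t)-p(t)|\le L^r\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}\,|\nabla^rf(H_t)|\,dt .
$$
By (B3) and Lemma 4, the right side has expectation at most $\delta/(64k)$. So, with probability at least $1/2$, the supremum is at most $\delta/(16k)$. We work on this event.

Put $t(\theta)=(1-\cos\theta)/2$. Then $p(t(\theta))$ is an even trigonometric polynomial of degree less than $r$. Its range is an interval of some length $w\ge\delta/2$. Bernstein's inequality, applied after subtracting the midpoint of the range, bounds its derivative by $rw/2$.

The points within $\delta/(8k)$ of $A$ have total length at most $\delta/4\le w/2$. The rest of the range thus has length at least $w/2$. By the bound on the derivative, the set
$$
\{\theta\in[0,\pi]:\operatorname{dist}(p(t(\theta)),A)\ge\delta/(8k)\}
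$$
has length at least $1/r$. For every $\theta$ in this set, $H_{t(\theta)}\in K_A$. Taking expectations and using (B3) once more,
$$
\frac1{2r}\le\int_0^\pi\Pr(H_{t(\theta)}\in K_A)\,d\theta\le\frac{\pi\,\mu(K_A)}\delta .
$$
The lemma follows because $r\le C\ell\log(1/\delta)$. ∎

### Proof of Theorem 2

By translating $A$, we may assume $a=0$ and $Eg_q=0$. We discard components that vanish. Put $v_q=\operatorname{Var}g_q$ and $\varepsilon^2=E\operatorname{dist}(F,A)^2$.

All constants below depend only on $k$ and $b$. Since $\eta\le1/2$, constant factors can be absorbed into powers of $\eta$. Since $\ell\ge1$, we may assume that $\varepsilon$ is below any prescribed fixed power of $\eta$, as otherwise there is nothing to prove. In particular, $\operatorname{Var}F\le(1/2+\varepsilon)^2\le1$, and Lemma 1 gives
$$
\sum_qv_q\le1+b. \tag{C.1}
$$

*Step 1: the components are nearly bounded in $L^4$.* Write $F=U+e$, where $U$ is a nearest point of $A$. The variable
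$$
g_q-\bar g_q(W_q)=F-E(F\mid H,\ \xi_{q'}\text{ for }q'\ne q)
$$
is a variable bounded by one plus a variable of $L^2$ norm at most $\varepsilon$. The same holds for $\bar g_q'(W_q)=E(F\xi_q\mid H)$, and for $F=F-EF$ itself.

Truncate $\bar g_q'$ to $[-1,1]$, and let $u_q$ be the primitive of the result with $Eu_q(W_q)=0$. By (B1),
$$
\|u_q(W_q)\|_4\le2\sqrt b,\qquad\|\bar g_q(W_q)-u_q(W_q)\|_2\le\sqrt b\,\varepsilon .
$$
Put $M=k(1+2\sqrt b)$. It follows that each $g_q$, and each $F-\sum_{q\in J}g_q$ with $|J|\le k-1$, has the form
$$
u+e',\qquad\|u\|_4\le M,\quad\|e'\|_2\le M\varepsilon. \tag{C.2}
$$

*Step 2: at most $k-1$ components are large.* We claim that if $0<\tau\le1/2$ and $k$ components have $v_q>\tau$, then $\varepsilon\ge\tau^C$.

We may suppose that $M\varepsilon\le\sqrt\tau/2$. By (C.2) and Lemma 2, these components are $\delta_1$-spread, where $\delta_1=\tau^2/(20M)^4$.

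Let $\Omega$ be any set with $\Pr(G_q\in\Omega)\ge\delta_1$. The variable $G_q$ is sub-Gaussian and its density is at most one. So $\Omega\cap[-t_1,t_1]$ has length at least $\delta_1/2$ for $t_1^2=C\log(1/\delta_1)$. For $|w|\le\sqrt{2kb}$, this gives
$$
\Pr(w+\xi\in\Omega)\ge\tfrac12\delta_1\,\varphi\big(t_1+\sqrt{2kb}\big)\ge\tau^C .
$$
By Chebyshev's inequality, with probability at least $1/2$ all $k$ of the corresponding $|W_q|$ are at most $\sqrt{2kb}$. On that event, the $k$ components are $\tau^C$-spread given $H$. Lemma 3(a), applied conditionally, proves the claim.

*Step 3: on a convex set of factor values, the other components stay small.* Put
$$
\delta=\frac{\eta^2}{(20M)^4},\qquad v=\Big(\frac{\delta}{200k}\Big)^3,
$$
and let $s=v^C\le v$ be given by Lemma 3(b). Let $\tau$ be a power of $\eta$, to be fixed below in terms of $\delta$, $s$ and $b$ only. Define
$$
J=\{q:v_q>\tau\},\qquad T=\sum_{q\notin J}g_q .
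$$
By Step 2 we may assume $|J|\le k-1$, so $\operatorname{Var}T\ge\eta$. By (C.2) and Lemma 2, $T$ is $\delta$-spread, say at the point $y$. Also $\operatorname{Var}T\le4M^2$.

Define intervals $I_q$ as follows, with $\omega_q$ as in (B1).

- For $q\in J$, let $I_q=[-t_0,t_0]$, where $2ke^{-t_0^2/(2b)}=\delta/8$.
- For $q\notin J$, let $I_q=\omega_q([-x_q,x_q])$, where $e^{-x_q^2/2}=\delta v_q/\{16(1+b)\}$.

The set $K=\{h:\beta_q^Th\in I_q\text{ for all }q\}$ is closed and convex. By (B1) and (C.1), $\mu(K^c)\le\delta/4$.

Fix $q\notin J$ and $w=\omega_q(x)$ with $|x|\le x_q$. Put $\gamma=1/(2b+1)$. Since $\omega_q$ is $\sqrt b$-Lipschitz, the density $p_q$ of $G_q$ satisfies
$$
p_q(w+z)\ge\frac1{2\pi}\int e^{-z^2-b(x-x')^2-x'^2/2}\,dx'=\sqrt{\frac\gamma{2\pi}}\;e^{-z^2-(1-\gamma)x^2/2}.
$$
Choose $z_0$ with $e^{z_0^2/2}=4/s$, so that $\Pr(|\xi|>z_0)\le s/2$. For $|z|\le z_0$, the last display gives
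$$
\varphi(z)\le\frac{C\,p_q(w+z)}{s\,(\delta v_q)^{1-\gamma}} .
$$
Since $\Pr(|g_q|>s)\le v_q/s^2$ and $v_q\le\tau$, we obtain
$$
\Pr\{|g_q(w+\xi)|>s\}\le\frac s2+\frac{C\tau^\gamma}{\delta s^3}.
$$
Now fix $\tau$ so that the last term is at most $s/2$. Then
$$
\Pr(|g_q|>s\mid H=h)\le s\qquad\text{for all }h\in K,\ q\notin J. \tag{C.3}
$$

*Step 4: $T$ is not close to any translate $A'$ of $A$.* Call $h\in K$ *good* if $E\{\operatorname{dist}(T,A')^2\mid H=h\}\le s$. Let $K'$ be the rest of $K$. By (C.3) and Lemma 3(b), almost every good $h$ satisfies
$$
\operatorname{Var}(T\mid H=h)\le v,\qquad\operatorname{dist}(f(h),A')\le\sqrt v+\sqrt s<\frac\delta{64k}, \tag{C.4}
$$
where $f(h)=E(T\mid H=h)$.

We claim that $\mu(K')\ge\eta^C/\ell$. This is clear if $\mu(K')\ge\delta/4$. Otherwise $H$ is good with probability at least $1-\delta/2$. By Chebyshev's inequality,
$$
\Pr\{H\text{ is good},\ |T-f(H)|>\delta/4\}\le16v/\delta^2\le\delta/4 .
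$$
As $T$ is $\delta$-spread at $y$, it follows that
$$
\mu(K\cap\{f\le y+\delta/4\})\ge\delta/4,\qquad\mu(K\cap\{f\ge y+3\delta/4\})\ge\delta/4 .
$$
Lemma 5, with $\delta/4$ in place of $\delta$, gives a subset of $K$ of measure at least $\eta^C/\ell$ on which $\operatorname{dist}(f,A')\ge\delta/(64k)$. By (C.4), this subset lies in $K'$ up to a null set. The claim follows, and hence
$$
E\{1_K(H)\operatorname{dist}(T,A')^2\}\ge s\,\mu(K')\ge\eta^C/\ell. \tag{C.5}
$$

*Step 5: conclusion.* Given $H=h\in K$, the vector $(G_q)_{q\in J}$ is independent of $T$. Its conditional density on $[0,1]^J$ is at least $\varphi(t_0+1)^k\ge\eta^C$. Therefore
$$
\varepsilon^2\ge\eta^C\int_{[0,1]^J}E\Big\{1_K(H)\operatorname{dist}\Big(T,\ A-\sum_{q\in J}g_q(x_q')\Big)^2\Big\}\,dx' ,
$$
where the integral is omitted if $J$ is empty. Applying (C.5) to the integrand completes the proof. ∎

### Proof of Theorem 1

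Assume $V_*<\infty$ and put $\eta=c/(8V_*)$. Scale a nonzero $U\in\mathcal M$ so that its set of values $A$ has diameter one. Then $c/2\le\operatorname{Var}U\le1$.

Let $F=a+\sum_qg_q(Z_q)$, with centered components, and suppose that $\|U-F\|_2\le\sqrt\eta$. For $|J|\le k-1$, the definition of $V_*$ gives
$$
2\sqrt\eta\le\Big\|U-a-\sum_{q\in J}g_q\Big\|_2\le\sqrt\eta+\Big\|\sum_{q\notin J}g_q\Big\|_2 .
$$
So Theorem 2 applies, and $E(U-F)^2\ge E\operatorname{dist}(F,A)^2\ge\eta^C/\ell$. Taking $C\ge1$, the same bound holds when $\|U-F\|_2>\sqrt\eta$. Hence $V\le(8V_*/c)^C\ell$. Since $V_*\ge1$ and $k\le1/c$, this is the stated bound.

Corollary 1 follows from (2.2), because its hypothesis implies (C1) with $c=\eta$ and $V_*\le1/(4\eta)$. ∎

### Proof of Theorem 3

Put $N=\lfloor\Lambda^{1/6}\rfloor$. If $N$ is bounded, independent fair binary variables suffice, so let $N$ be large.

In the normal case, let $H$ be standard normal. In the general case, let $H$ be standard normal conditioned on $[-1,1]$. Define
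$$
X=\operatorname{sign}H,\qquad G_q=H\,1\{q\le N\}+\xi_q,\qquad Z_q=1\{G_q>t_q\},
$$
with $t_q=0$ for $q>N$. Then (3.2) holds with $b=1$. By Lemma 1, $\operatorname{Var}\bar g_q(W_q)\le\frac12\operatorname{Var}g_q$. Hence the squared correlation of $X$ with any function of one covariate is at most $1/2$, and $V_*\le2$.

*Deconvolution.* We first find a smooth $\psi$ such that $\bar\psi(h)=E\psi(h+\xi)$ satisfies
$$
E\{X-\bar\psi(H)\}^2\le C/\ell,\qquad|\psi'(x)|\le N^{1/16}e^{x^2/16}. \tag{C.6}
$$
We use the two standard devices of Gaussian deconvolution: a frequency cutoff (Stefanski and Carroll, 1990) and Hermite polynomials (see Wu and Yang, 2020).

In the normal case, put $a=\frac14\sqrt{\log N}$ and
$$
\psi(x)=\frac2\pi\int_0^ae^{u^2/2}\frac{\sin(ux)}u\,du,\qquad\text{so that}\qquad\bar\psi(h)=\frac2\pi\int_0^a\frac{\sin(uh)}u\,du .
$$
Then $|\operatorname{sign}h-\bar\psi(h)|\le C\min\{1,1/(a|h|)\}$, so the mean squared error is at most $C/a$. Also $|\psi'|\le ae^{a^2/2}\le N^{1/16}$. This gives (C.6).

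In the general case, put $r=\lfloor\log N/(16\log\log N)\rfloor$. Let $\sum_{j\le r}a_jh^j$ be the partial sum of degree $r$ of the Chebyshev series of $\operatorname{sign}h$. The $j$-th Chebyshev coefficient is $O(1/j)$. So the squared $L^2[-1,1]$ error is at most $C/r$, and $\sum_j|a_j|\le C3^r$.

Take $\psi=\sum_ja_j\mathrm{He}_j$, for which $\bar\psi(h)=\sum_ja_jh^j$. The identities $\mathrm{He}_j'=j\mathrm{He}_{j-1}$ and $\mathrm{He}_j(x)=E(x+\mathrm i\xi)^j$ give $|\psi'(x)|\le(Cr)^{r/2}e^{x^2/16}$. For large $N$, this again gives (C.6).

*Passage to binary covariates.* Put $t=\sqrt{8\log N}$. Draw $t_1,\dots,t_N$ independently and uniformly from $[-t,t]$, and define
$$
g_q=2t\,\psi'(t_q)\big(Z_q-1\{0>t_q\}\big),\qquad F=\psi(0)+\frac1N\sum_{q\le N}g_q .
$$
Averaging $g_q$ over $t_q$ gives $\psi(\tilde G_q)-\psi(0)$, where $\tilde G_q$ is $G_q$ truncated to $[-t,t]$. Also, $g_q=0$ unless $|t_q|\le|G_q|$.

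Given $H$, the $g_q$ are independent and identically distributed. Using (C.6) and $E\,G_1^2e^{3G_1^2/16}<\infty$, we get
$$
E\{F-\bar\psi(H)\}^2\le\frac{Eg_1^2}N+E\{\psi(G_1)-\psi(\tilde G_1)\}^2\le CN^{1/8}\Big(\frac{t^2}N+e^{-t^2/16}\Big)\le CN^{-3/8}.
$$
Hence some fixed choice of thresholds satisfies
$$
E(X-F)^2\le C/\ell, \tag{C.7}
$$
and so $V\ge\ell/C$.

For $q\le N$, each level of $Z_q$ has probability at least $\frac12\Pr(\xi>t)\ge N^{-5}$. Thus $D\le N^6+2Q\le3Q$. ∎

### Proof of Theorem 4

Apply Theorem 1 with $\Lambda=\max(16,bQ)$. Since $Q\le D$, it gives $V\le C\log(2D)$. So $DV=o(n)$ by (C4).

Let $F=a+\sum_qg_q\in\mathcal S$, with centered $g_q\in\mathcal S_q$. Cauchy–Schwarz and Lemma 1 give
$$
\|F\|_\infty^2\le D'\|F\|_2^2,\qquad D'=1+(1+b)D .
$$
Consequently, the vector $\phi(Z)$ formed from an orthonormal basis of $\mathcal S$ satisfies $|\phi(Z)|^2\le D'$, and $\dim\mathcal S\le D'$.

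Let $\Pi$ be the $L^2$ projection on $\mathcal S$. For $U\in\mathcal M$, the residual $R=U-\Pi U$ satisfies
$$
\|R\|_2^2\ge\|U\|_2^2/V,\qquad\|R\|_\infty\le\big(c^{-1/2}+\sqrt{D'}\big)\|U\|_2 .
$$
So the map $U\mapsto R$ is injective, and $\|R\|_\infty^2\le CDV\|R\|_2^2$. Choose an orthonormal basis $R_1,\dots,R_d$ of its image whose first $d-\nu$ members span the image of $\mathcal M_0$. Then $\max_j\|R_j\|_\infty^2=o(n)$.

Write $m-\Pi m=\sum_j\theta_jR_j$, and let $\theta_{(2)}$ denote the last $\nu$ coordinates of $\theta$. Then $\vartheta_n=n|\theta_{(2)}|^2/\sigma^2$.

Let $\mathbf R$ and $\boldsymbol\Phi$ be the sample design matrices of the two bases, and let $\mathbf S$ be the hat matrix of $\boldsymbol\Phi$. The bound on $\|R_j\|_\infty$, Chebyshev's inequality and the Lindeberg theorem give
$$
\mathbf R^T\mathbf R/n\to_pI,\qquad\mathbf R^T\boldsymbol\epsilon/\sqrt n\to_dN(0,\sigma^2I). \tag{C.8}
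$$
By the matrix Chernoff inequality (Tropp, 2012) and (C4),
$$
\Pr\{\lambda_{\min}(\boldsymbol\Phi^T\boldsymbol\Phi)\le n/2\}\le D'e^{-n/(8D')}\to0 .
$$
Since $R_j$ is orthogonal to $\mathcal S$, each column of $\boldsymbol\Phi^T\mathbf R$ has expected squared length at most $nD'$. Hence $\|\mathbf S\mathbf R\|^2=O_p(D')=o_p(n)$. The errors are independent of the design, so (C.8) also holds for $\tilde{\mathbf R}=(I-\mathbf S)\mathbf R$.

By (C5), the response vector is $\mathbf R\theta+\boldsymbol\Phi\beta+\boldsymbol\epsilon+\mathbf a$ for some $\beta$, with $|\mathbf a|=o_p(1)$. The least squares coefficient therefore satisfies
$$
\sqrt n(\hat\theta-\theta)=\sqrt n\,(\tilde{\mathbf R}^T\tilde{\mathbf R})^{-1}\tilde{\mathbf R}^T(\boldsymbol\epsilon+\mathbf a)\to_dN(0,\sigma^2I).
$$
The formula for nested least squares fits gives
$$
RSS_0-RSS_1=\hat\theta_{(2)}^T\big[\{(\tilde{\mathbf R}^T\tilde{\mathbf R})^{-1}\}_{22}\big]^{-1}\hat\theta_{(2)}=n|\hat\theta_{(2)}|^2\{1+o_p(1)\}.
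$$
Finally, $RSS_1/n\to_p\sigma^2$, because the fitted space has dimension $o(n)$ and is independent of $\boldsymbol\epsilon$. Both assertions follow. ∎

### Proof of Theorem 5

(a) By the definition of $V$, Theorem 1 and (C3),
$$
\vartheta_n\ge\frac{n\Delta^2}{\sigma^2V}\ge\frac{\Delta^2}{C\rho_n^2}.
$$
The assertions now follow from Theorem 4.

(b) The conditions hold by Theorem 3. Let $F$ be as in (C.7), and compare
$$
Y=\epsilon\qquad\text{with}\qquad Y=\Delta\,(X-F)+\epsilon .
$$
Both are additive models. The first satisfies $H_0$, and the second has $m=\Delta X$, which lies at distance $\Delta$ from $\mathcal M_0$. The Kullback–Leibler divergence between the two laws of the sample is
$$
\tfrac12n\Delta^2E(X-F)^2\le C\Delta^2/\rho_n^2 .
$$
By Pinsker's inequality, their total variation distance is at most $C\Delta/\rho_n$. ∎
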